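\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}

\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\E{{\bf E}}
\def\x{{\mathbf{x}}}
\def\Q{\mathcal Q}
\def\C{\mathcal C}
\def\Pp{\mathcal P}
\def\den{\operatorname{den}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Clustering processes: a dendrogram is all that can be learned}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of grouping $N$ samples, each generated by an unknown stationary ergodic process, according to their distributions. It is known that this can be done consistently when the number of clusters is given, and that it cannot when it is not. We determine the achievable worst-case asymptotic risks for every question about the clustering, every loss, and every kind of prior knowledge about the partition. The main result is a complete class theorem: every algorithm is dominated, for all losses and all target clusterings at once, by one that looks only at a certain simple random dendrogram of the samples. For independent samples, the achievable risks are those of a finite-dimensional game in which the adversary picks an exchangeable dendrogram; its value can be computed to any precision. Exact counterparts are obtained for dependent samples and for almost sure guarantees. It follows that, with no prior knowledge, no estimate of the number of clusters improves on a blind guess. On the other hand, if independent samples form clusters of a common unknown size, at least 2, then the whole clustering can be found with error probability $O(N^{-1/2})$, without any mixing assumptions.
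\end{abstract}

\section{Introduction}
Most clustering methods do two things. They arrange the objects by similarity, and they decide how much dissimilarity is enough to call two objects different. The first step gives a hierarchy, and the second gives the number of clusters. Which features of the data a method ought to use is usually settled by postulating axioms \cite{Kleinberg,Zadeh,Carlsson}. In this work we consider a setting in which the answer can be derived from the statistical model.

The setting is that of Ryabko \cite{Ryabko:clust}. There are $N$ samples, each generated by an unknown stationary ergodic process. Two samples belong to the same target cluster exactly when they have the same distribution. The number $N$ is fixed, and the lengths of the samples grow. If the number $k$ of clusters is known, then a simple algorithm based on the distributional distance is consistent \cite{Ryabko:clust}. If $k$ is unknown, then no algorithm is consistent, even for $N=2$ \cite{Ryabko:discr}.

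These two results leave open how much the data tell us about the clustering. With $k$ unknown the error does not vanish, but it could still be small. One may know something other than $k$, such as the sizes of the clusters, or that some samples are repeated recordings of one object. One may want a test or a confidence set rather than a partition. Finally, other statistics, such as the compression-based distances proposed for study in \cite{Ryabko:clust}, could conceivably extract more than frequencies do.

Our main result answers these questions together. Consider the following procedure. Take a set $B$ of tuples and a random threshold, and divide the samples according to whether the frequency of $B$ exceeds the threshold. Repeat this with other sets and thresholds until all the samples are separated. Record which groups were split and in what order, and discard everything else. The outcome is a {\em dendrogram}: a chain of partitions into $1,2,\dots,N$ blocks. We prove that {\em for every algorithm there is a rule that uses only this dendrogram, and whose worst-case asymptotic risk is no larger, for every target clustering and every loss}. In particular, in the worst case nothing is gained from the numerical values of distances, from gaps between them, from resampling, or from compression.

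We also find exactly how the dendrogram can be distributed. In the limit it contains the target clustering. If the samples are independent, it obeys just one more constraint: it must be obtainable by drawing the members of each cluster at random from an arbitrarily large population (Theorem~\ref{th:ind}). This turns a minimax problem over all ergodic processes and all algorithms into a finite-dimensional one. For dependent samples the extra constraint disappears (Theorem~\ref{th:dep}). For almost sure guarantees there is a third exact answer, which is the same with and without independence (Theorem~\ref{th:as}). All the lower bounds hold already for binary processes that are obtained from fair coin tossing by altering an arbitrarily small fraction of the symbols.

For an unknown number of clusters the consequences are as follows. With no prior knowledge, the best probability of finding $k$ that can be guaranteed is exactly $1/N$. If the target is known to lie in a family $\Pp$, then consistent clustering is possible if and only if no member of $\Pp$ refines another. Independence between the samples, which plays no role when $k$ is known, becomes decisive once a positive error is allowed. Thus, for clusters of a common unknown size, at least 2, and even $N\ge4$, the minimax error is of order $N^{-1/2}$ with independence and at least $1/2$ without it. If each object is recorded twice, independently, then the entire clustering can be found with probability $6/7$, however many objects there are, and this constant cannot be improved.

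Earlier work in this framework asks whether the error can tend to zero. The positive result of \cite{Ryabko:clust} has been extended to online clustering \cite{KRMP} and to piecewise stationary processes \cite{KR:piece}. Ranked lists are used in \cite{KR:list} to avoid estimating the number of change points. Conditions for the existence of consistent tests are given in \cite{Nobel,Ryabko:test}; the book \cite{Ryabko:book} surveys the area. Two of its open problems on testing were settled recently in \cite{Yao:weak,Yao:ind}, the latter with a quantitative lower bound for testing independence. We know of no earlier description of the achievable risks, or of a complete class of algorithms, for clustering ergodic processes.

Several ingredients of the proofs are borrowed. Slow switching between processes is the mechanism behind \cite{Ryabko:discr}. Perturbations of codings of a fixed system are used in \cite{OW,GH}, and Baire category is applied to testability in \cite{Loh}. Our nested balls follow Mycielski's construction \cite{Mycielski}. The use of Ramsey's theorem is in the spirit of the partition theorem of Blass \cite{Blass} and of the reduction to order-invariant algorithms in \cite{NS}. Random thresholds are familiar from locality-sensitive hashing \cite{IM}. The distributions that appear in the answer are finite, multi-type relatives of exchangeable hierarchies and coalescents \cite{FHP,FLS}, and maximizing over them generalizes the inducibility problem for binary trees \cite{CSW}.

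\section{Preliminaries}\label{s:pre}
Processes are real-valued, and $[N]:=\{1,\dots,N\}$ with $N\ge2$. For a sample $\x=(X_1,\dots,X_n)$ and a dyadic cube $B\subset\R^m$, let $\nu(\x,B)$ be the fraction of the $n-m+1$ tuples $(X_t,\dots,X_{t+m-1})$ that lie in $B$ (zero if $n<m$). If $\x$ is generated by a stationary ergodic process $\rho$, then $\nu(\x,B)\to\rho(B)$ a.s. Two different stationary processes differ on some dyadic cube. Distributions on a finite set are compared in total variation.

The blocks of a partition $\pi$ of $[N]$ are numbered $1,\dots,k$, and $\pi(i)$ is the number of the block containing $i$. When a partition $\pi$ is under discussion, $k$ denotes its number of blocks.

\begin{definition}[dendrogram]
A dendrogram on a finite set $S$ is a sequence $D=(D_1,\dots,D_{|S|})$ of partitions of $S$ such that $D_1=\{S\}$ and $D_{j+1}$ is obtained from $D_j$ by splitting one block in two. We call this split step $j$. We write $\pi\in D$ if $\pi$ is one of the $D_j$.
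\end{definition}
For an injection $a:[N]\to S$, let $a^*D$ be the dendrogram on $[N]$ obtained by pulling back every $D_j$ and deleting repetitions.

Distinct binary words $z=(z_i)_{i\in S}$ of a common length, finite or infinite, define a dendrogram $\den(z)$. Call the longest common prefix of two of them a {\em branching point}. There are $|S|-1$ branching points. List them as $w_1,w_2,\dots$, ordering words by length and then lexicographically. Step $j$ of $\den(z)$ splits the words that begin with $w_j$ according to their next symbol. Two properties are immediate:
\begin{itemize}
\item[(D1)] $\den(z_{a(1)},\dots,z_{a(N)})=a^*\den(z)$ for every injection $a$;
\item[(D2)] for every $h$, the partition of $S$ by the first $h$ symbols belongs to $\den(z)$.
\end{itemize}

Conversely, let $D$ be a dendrogram on an ordered set $S$, and let $h=(h_1<\dots<h_{|S|-1})$ be positions in $[H]$. Define words $z^{D,h}_i\in\{0,1\}^H$ as follows. Of the two blocks created at step $j$, take the one with the smaller least element, and put a 1 at position $h_j$ in the words of its members. All other symbols are 0. Then:
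\begin{itemize}
\item[(D3)] two elements separated at step $j$ have words that first differ at position $h_j$; the first $h_{j-1}$ symbols (where $h_0:=0$) are determined by $D_1,\dots,D_j$ and induce the partition $D_j$.
\end{itemize}
In particular, $\den(z^{D,h})=D$. When $h_j=j$ and $H=|S|-1$, we write $z^D$.

\begin{definition}[urn distributions]
Let $\pi$ be a partition of $[N]$ and let $M\ge N$. Take $k$ urns with $M$ tokens in each. Let $\Delta$ be a dendrogram on the $kM$ tokens that contains the partition into urns. For each $i\in[N]$ draw a token $a(i)$ from urn $\pi(i)$, uniformly and without replacement, and let $Q_\Delta$ be the distribution of $a^*\Delta$. Let $\Q^M_\pi$ be the convex hull of all such $Q_\Delta$, and put
$$
\Q_\pi:=\bigcap_{M\ge N}\Q_\pi^M.
$$
\end{definition}
Removing a random token from each urn shows that the polytopes $\Q^M_\pi$ decrease with $M$. Hence $\Q_\pi$ is non-empty, compact and convex. Its members are concentrated on dendrograms that contain $\pi$.

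For $p\in(0,1)$, a {\em $p$-split} of a set is obtained by giving its elements i.i.d.\ Bernoulli($p$) labels, conditioned on not all being equal.

\begin{lemma}[independent words]\label{l:words}
Let $\mu_1,\dots,\mu_k$ be non-atomic distributions on $\{0,1\}^\N$. Let $Z_i\sim\mu_{\pi(i)}$, $i\in[N]$, be independent, and let $D=\den(Z)$.
\begin{itemize}
\item[(i)] Suppose that there are distinct words $s_1,\dots,s_k$ of equal length such that each $\mu_b$ is concentrated on the continuations of $s_b$. Then the distribution of $D$ is in $\Q_\pi$.
\item[(ii)] For arbitrary $\mu_b$, let $k\le j<N$. Condition on values of $D_1,\dots,D_j$ with $D_k=\pi$, and on the block $I$ that is split at step $j$. Then the split of $I$ is a mixture of $p$-splits.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Give the tokens of urn $b$ independent words with distribution $\mu_b$, and let $\Delta$ be the dendrogram of all $kM$ words. By (D2) it contains the partition into urns. By (D1), $a^*\Delta$ is distributed as $D$ for every possible value of $a$. So the distribution of $D$ is $\E Q_\Delta\in\Q^M_\pi$, for every $M$.

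(ii) Fix the values $c$ of $(D_1,\dots,D_j)$, the block $I$, and a word $w$. Let $E$ be the event that $Z_i$ begins with $w$ exactly for $i\in I$, that exactly $j-1$ branching points precede $w$, and that these produce $c$. This event does not depend on how the words $Z_i$, $i\in I$, continue after $w$. Since $I$ lies in one block of $\pi$, the symbols following $w$ in these words are i.i.d.\ given $E$. The event that $D$ begins with $c$, that $w_j=w$ and that step $j$ splits $I$ is the intersection of $E$ with the event that these symbols are not all equal. It remains to sum over $w$.
\end{proof}

Let $\pi\in D$. In part (i), let $\mu_b$ be the distribution of a word chosen uniformly from $\{z^D_i:\pi(i)=b\}$ and followed by fair coin tosses. With positive probability every $i$ gets its own word $z_i^D$. Therefore,
\begin{equation}\label{eq:supp}
\text{if $\pi\in D$, then $Q(D)>0$ for some $Q\in\Q_\pi$.}
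\end{equation}

\section{Main results}
An {\em instance} with {\em target} $\pi$ is a joint distribution $P$ of $N$ infinite sequences, each of them stationary ergodic, such that sequences $i$ and $j$ have the same distribution if and only if $\pi(i)=\pi(j)$. The instance is {\em independent} if the sequences are. The samples $\x_1,\dots,\x_N$ consist of the first $n$ terms of the sequences. Nothing is lost by taking equal lengths: our algorithm can truncate all samples to the shortest one, and lower bounds for equal lengths apply a fortiori.

Let $Y$ be a finite set of answers; these may be partitions, numbers of clusters, sets of partitions, and so on. An {\em algorithm} $F$ is a measurable function, with values in $Y$, of the samples and of an independent seed that is uniform on $[0,1]$. Its answer for the length $n$ is denoted $F_n$. A {\em loss} is any real function $L(\pi,y)$.

\begin{definition}[asymptotic risk]
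The risk of $F$ at $\pi$ is
$$
R_F(\pi):=\sup_P\ \limsup_{n\to\infty}\ \E L(\pi,F_n),
$$
where $P$ ranges over independent instances with target $\pi$. The risk $R_F^{\rm dep}(\pi)$ is defined in the same way, with $P$ ranging over all instances with target $\pi$.
\end{definition}
Knowing that the target lies in a family $\Pp$ amounts to disregarding the risks at $\pi\notin\Pp$.

A {\em rule} $\delta$ assigns to each dendrogram $D$ on $[N]$ a distribution $\delta(D)$ on $Y$. We write $L(\pi,\delta(D))$ for the expected loss under this distribution, and $Q\delta:=\sum_DQ(D)\delta(D)$. Fix a list $B_1,B_2,\dots$ in which every dyadic cube of every dimension occurs infinitely often. Algorithm~\ref{alg} with the rule $\delta$ is denoted $F^\delta$.

\begin{algorithm}
\caption{Answering from the dendrogram}\label{alg}
\begin{algorithmic}
\STATE INPUT: samples $\x_1,\dots,\x_N$ of length $n$; a rule $\delta$.
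\STATE From the seed, obtain independent uniform $\theta_1,\theta_2,\ldots\in[0,1]$, the same for all $n$.
\FOR{$i=1$ to $N$}
\STATE For $j\le n$, let $z_i(j):=1$ if $\nu(\x_i,B_j)>\theta_j$, and $z_i(j):=0$ otherwise.
\STATE For $j>n$, let $z_i(j)$ be independent fair coin tosses.
\ENDFOR
\STATE $\hat D^n:=\den(z_1,\dots,z_N)$.
\STATE OUTPUT: an answer drawn from $\delta(\hat D^n)$.
\end{algorithmic}
\end{algorithm}

The coin tosses only break ties, and can be stopped once the words are distinct. Any number of thresholds that grows to infinity with $n$ would serve equally well.

\begin{lemma}[$\hat D^n$ is consistent]\label{l:alg}
For every instance with target $\pi$, almost surely the initial segment $(\hat D^n_1,\dots,\hat D^n_k)$ is eventually constant and ends in $\pi$. If the instance is independent, then all limit points of the distribution of $\hat D^n$ lie in $\Q_\pi$.
\end{lemma}
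\begin{proof}
Let $\rho_b$ be the distribution of cluster $b$. Almost surely $\theta_j\ne\rho_b(B_j)$ for all $b,j$, so each $z_i(j)$ is eventually equal to the indicator of $\rho_{\pi(i)}(B_j)>\theta_j$. Two different $\rho_b$ differ on some cube, and this cube is tried with infinitely many independent thresholds. So a.s.\ there is an $h$ such that the limiting words of different clusters differ within the first $h$ symbols. Once these symbols have stabilized, so have the first $k-1$ steps, and they produce $\pi$ by (D2).

For the second statement, run the procedure on $kM$ independent samples, $M$ from each $\rho_b$, and let $\Delta^n$ be the resulting dendrogram. By (D1), $\hat D^n$ is distributed as $a^*\Delta^n$, with $a$ drawn independently as in the definition of $\Q^M_\pi$. By the first statement, $\Delta^n$ contains the partition into urns with probability tending to 1. Hence every limit point lies in $\Q^M_\pi$, for every $M$.
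\end{proof}

\subsection{Independent samples}
For a rule $\delta$ define
$$
r_\delta(\pi):=\max_{Q\in\Q_\pi}\sum_DQ(D)L(\pi,\delta(D)).
$$
No processes are involved in this quantity.

\begin{theorem}[the dendrogram is sufficient]\label{th:ind}
\ 
\begin{itemize}
\item[(i)] For every algorithm $F$ there is a rule $\delta$ such that $r_\delta(\pi)\le R_F(\pi)$ for all partitions $\pi$ and all losses $L$.
\item[(ii)] For every rule $\delta$, all $\pi$ and all $L$, we have $R_{F^\delta}(\pi)=r_\delta(\pi)$.
\end{itemize}
\end{theorem}
For $N=2$ there is only one dendrogram, so every algorithm is dominated by one that ignores the data; this contains the impossibility result of \cite{Ryabko:discr}. The rule $\delta(D)=D_k$ gives consistency for known $k$, as in \cite{Ryabko:clust}.

The idea of the proof is as follows. By the Baire theorem, an asymptotic guarantee holds, from some fixed $n$ on, throughout some ball of processes. An ergodic process in this ball can imitate, for $n$ steps, any mixture of processes from the ball. We arrange such balls into a deep binary tree. At a single sample length, the algorithm then has to meet its guarantees for all targets, against all distributions on the leaves. Symmetrization and Ramsey's theorem remove its dependence on everything except the dendrogram of the leaves. We first set up the space of processes, in a form that also covers dependent samples.

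Let $G=\{0,1\}^\N$, with coordinatewise addition modulo 2 and unit vectors $e_i$. Let $\omega=(u_t,v_t)_{t\in\mathbb Z}$ be an i.i.d.\ sequence, uniform on $[0,1]\times G$. Let $\lambda$ be its distribution and $T$ the shift. A {\em coding} is a measurable $\{0,1\}$-valued function $f$ of $\omega$, up to null sets. The codings form a complete metric space $\C$ with the distance $d(f,g)=\lambda(f\ne g)$. All balls below are open and non-empty.

We use $N$ {\em sources} $\omega^1,\dots,\omega^N$, each with distribution $\lambda$. They are either {\em independent}, or {\em coupled}, which means that $\omega^i_t=(u_t,v_t+e_i)$ for a single $\omega$. Write $F_n[f_1,\dots,f_N]$ for the answer of $F$ on the samples $(f_i(T^t\omega^i))_{t=1}^n$. Clearly,
\begin{equation}\label{eq:lip}
P\big(F_n[f_1,\dots,f_N]\ne F_n[g_1,\dots,g_N]\big)\le n\sum_id(f_i,g_i).
\end{equation}
For $f\in\C^k$ write $f\circ\pi=(f_{\pi(1)},\dots,f_{\pi(N)})$.

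Fix any ball $U\subset\C$. Let $O_k$ be the set of $f\in U^k$ for which the $k$ numbers $\lambda(f_b=1)$ are distinct. This set is open, and it is dense in $U^k$ since $\lambda$ has no atoms. For $f\in O_k$, the codings $f\circ\pi$ give an instance with target $\pi$. Its joint distribution is a stationary coding of an i.i.d.\ process, so it is stationary ergodic, and even a $B$-process. {\em Our lower bounds use only these instances.} Taking for $U$ a small ball around the coding $v_0(1)$, which produces fair coin tosses, gives the strengthening mentioned in the introduction.

\begin{lemma}[a tree of balls]\label{l:tree}
Suppose that for each $\pi$ the set $O_k$ is covered by a countable family $\mathcal F_\pi$ of closed subsets of $\C^k$. Then for every $H$ there are balls $U_s\subset U$, indexed by binary words of length at most $H$, with the following properties. First, $U_{s0},U_{s1}\subset U_s$. Second, for every $\pi$ and all distinct words $s_1,\dots,s_k$ of equal length, $U_{s_1}\times\dots\times U_{s_k}$ is contained in a member of $\mathcal F_\pi$.
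\end{lemma}
\begin{proof}
We proceed level by level. Initially, each ball of a level equals its parent, or $U$ for the empty word. Go through the finitely many choices of $\pi$ and $s_1,\dots,s_k$ at this level. The current product of balls meets $O_k$ in a non-empty open set. By the Baire theorem, some member of $\mathcal F_\pi$ contains a non-empty open part of this set. Shrink the $k$ balls so that their product lies in that part. Later shrinkings preserve this property.
\end{proof}

Let $V=(V_1,\dots,V_N)\in G^N$ be independent of the sources and of the seed. If the sources are independent, let the $V_i$ be independent and uniform. If they are coupled, let $V_i=v+e_i$ with a single uniform $v$.

\begin{lemma}[slow switching]\label{l:switch}
Fix $n$, $\pi$ and balls $U_1,\dots,U_k$. Let $\psi_b:G\to U_b$ be measurable maps with finitely many values. There are $g^\ell\in U_1\times\dots\times U_k$, defined for large $\ell$, such that
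$$
\lim_{\ell\to\infty}P\big(E,\ F_n[g^\ell\circ\pi]=y\big)
=P\big(E,\ F_n[\psi_{\pi(1)}(V_1),\dots,\psi_{\pi(N)}(V_N)]=y\big)
$$
for every $y\in Y$ and every event $E$ determined by the sources and the seed.
\end{lemma}
\begin{proof}
Let $\tau$ be the time $t\in[\ell,2\ell)$ at which $u_t$ is smallest, and let $W^\ell(\omega):=v_\tau$. Define $g^\ell_b(\omega)$ as the value at $\omega$ of the coding $\psi_b(W^\ell(\omega))$.

The vector $(W^\ell(\omega^i))_{i\le N}$ is distributed as $V$, and depends only on the coordinates at times $t\ge\ell$. Every event can be approximated in probability by events that depend on the seed and on finitely many coordinates. Hence this vector is asymptotically independent of every fixed event. In particular, if $c$ is the centre of $U_b$, then
$$
d(g^\ell_b,c)=\sum_f\lambda\big(\psi_b(W^\ell)=f,\ f(\omega)\ne c(\omega)\big)\to\sum_fP(\psi_b(V_1)=f)\,d(f,c),
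$$
where $f$ runs over the values of $\psi_b$. The limit is smaller than the radius of $U_b$, so $g^\ell_b\in U_b$ for large $\ell$.

If the minimum of $u_t$ over $[\ell,2\ell+n)$ is attained in $[\ell+n,2\ell)$, then $W^\ell(T^t\omega)=W^\ell(\omega)$ for $t=1,\dots,n$. So, except with probability at most $2nN/\ell$, all of sample $i$ is produced by the single coding $\psi_{\pi(i)}(W^\ell(\omega^i))$, for each $i$. Sum over the finitely many possible $N$-tuples $f$ of these codings, and apply asymptotic independence to the events $E\cap\{F_n[f]=y\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ind}]
Let $K_\pi$ be the closed convex hull of all limit points of the distribution of $F_n$, over independent instances with target $\pi$. For every loss, $R_F(\pi)=\max_{p\in K_\pi}\sum_yp(y)L(\pi,y)$. Therefore, to prove (i) it is enough to find a rule $\delta$ such that
\begin{equation}\label{eq:goal}
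Q\delta\in K_\pi\quad\text{for all $\pi$ and all $Q\in\Q_\pi$.}
\end{equation}
The sources are independent in this proof.

{\em Step 1: a single sample length.}
Fix $\epsilon>0$ and $M\ge N$. Divide the set of rules into finitely many cells, so that two rules in the same cell are within $\epsilon$ of each other on every dendrogram. By Ramsey's theorem there is an $H$ with the following property: whenever a cell is assigned to each $(N-1)$-element subset of $[H]$, there is a set of $NM$ positions all of whose $(N-1)$-element subsets get the same cell.

Let $K^\epsilon_\pi$ be the closed $\epsilon$-neighbourhood of $K_\pi$; it is convex. The sets
$$
\{f\in\C^k:\text{the distribution of $F_n[f\circ\pi]$ is in $K^\epsilon_\pi$ for all $n\ge m$}\},\qquad m\in\N,
$$
are closed by (\ref{eq:lip}). They cover $O_k$, because a sequence in a compact set approaches the set of its limit points. Apply Lemma~\ref{l:tree} to these families. Only finitely many products of balls are involved, so we can fix one $n$ that exceeds all the corresponding values of $m$. Choose a coding $f_z\in U_z$ for each leaf $z\in\{0,1\}^H$, and let $\phi(z_1,\dots,z_N)$ be the distribution of $F_n[f_{z_1},\dots,f_{z_N}]$.

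Let $s_1,\dots,s_k$ be distinct words of equal length, at most $H$, and let $\zeta_b$ be a measurable map from $G$ to the leaves that begin with $s_b$. Apply Lemma~\ref{l:switch} to the balls $U_{s_b}$ and the maps $\psi_b(v)=f_{\zeta_b(v)}$. Since $K^\epsilon_\pi$ is closed, we obtain
\begin{equation}\label{eq:mix}
\E\,\phi\big(\zeta_{\pi(1)}(V_1),\dots,\zeta_{\pi(N)}(V_N)\big)\in K^\epsilon_\pi.
\end{equation}

{\em Step 2: symmetrization.}
Let $\bar\phi(z_1,\dots,z_N)$ be the average of $\phi(\gamma z_1,\dots,\gamma z_N)$ over all automorphisms $\gamma$ of the rooted binary tree of depth $H$. Applying (\ref{eq:mix}) to the words $\gamma s_b$ and the maps $\gamma\circ\zeta_b$, and averaging, we see that (\ref{eq:mix}) also holds for $\bar\phi$.

Suppose that two $N$-tuples of leaves have the same position of first difference for each pair of indices. By induction on the depth, some automorphism carries one tuple to the other. So $\bar\phi$ depends only on these positions.

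{\em Step 3: the rule.}
Each $(N-1)$-element set $h\subset[H]$ defines a rule $\delta_h(D):=\bar\phi(z^{D,h})$. By the choice of $H$, there is a set $J$ of $NM$ positions such that all the rules $\delta_h$ with $h\subset J$ lie in one cell. Let $\delta$ be one of them.

Take any $\pi$ and any dendrogram $\Delta$ on $kM$ tokens that contains the partition into urns. Give the tokens the words $z^{\Delta,h'}$, where $h'$ consists of the first $kM-1$ elements of $J$. By (D3), the words of urn $b$ share a prefix $s_b$ of length $h'_{k-1}$, and these prefixes are distinct. Choose $\zeta_b$ so that, for a uniform argument, its value is uniform on the words of urn $b$. Then (\ref{eq:mix}) for $\bar\phi$ says that
$$
\E\,\bar\phi\big(z^{\Delta,h'}_{a(1)},\dots,z^{\Delta,h'}_{a(N)}\big)\in K^\epsilon_\pi,
$$
where the tokens $a(i)$ are drawn from the urns $\pi(i)$ {\em with} replacement.

A token is drawn twice with probability at most $N^2/M$. If this does not happen, then by (D3) and Step~2 the quantity under the expectation equals $\delta_h(a^*\Delta)$, where $h\subset J$ consists of the positions of those steps of $\Delta$ that separate drawn tokens. This is within $\epsilon$ of $\delta(a^*\Delta)$. Hence $Q_\Delta\delta$ is within $2\epsilon+N^2/M$ of $K_\pi$. By convexity, the same is true of $Q\delta$ for all $Q\in\Q^M_\pi\supset\Q_\pi$.

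The rule $\delta$ depends on $\epsilon$ and $M$, but not on $\pi$ or $Q$. Let $\epsilon\to0$ and $M\to\infty$. The set of rules is compact, and any limit point satisfies (\ref{eq:goal}). This proves (i).

{\em Step 4: proof of (ii).}
Apply (\ref{eq:goal}) to the algorithm whose answer is $\hat D^n$ itself. For this algorithm $K_\pi\subset\Q_\pi$, by Lemma~\ref{l:alg}. We get a rule $\delta_0$, whose answers are dendrograms, with $Q\delta_0\in K_\pi\subset\Q_\pi$ for all $Q\in\Q_\pi$. By (\ref{eq:supp}), an answer drawn from $\delta_0(D)$ must contain every $\pi\in D$, so it equals $D$. Thus $K_\pi=\Q_\pi$. The risk of $F^\delta$ is the risk of $\hat D^n$ for the loss $(\pi,D)\mapsto L(\pi,\delta(D))$, which is therefore $r_\delta(\pi)$.
\end{proof}

The argument of Step 4 applies to any hierarchical method whose dendrogram contains the target with probability tending to 1, such as a linkage method based on the distributional distance. It shows that $K_\pi\supset\Q_\pi$ for every such method. So, among all of them, $\hat D^n$ leaves the adversary the least freedom.

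\medskip
\noindent{\bf Computing the minimax risk.} Let $\Pp$ be a family of partitions. The number
$$
v_M:=\min_\delta\ \max_{\pi\in\Pp}\ \max_{Q\in\Q^M_\pi}\ \sum_DQ(D)L(\pi,\delta(D))
$$
is the value of a finite linear program.

\begin{proposition}[computing the risk]
If $0\le L\le1$, then
$$
v_M-N^2/M\ \le\ \min_F\max_{\pi\in\Pp}R_F(\pi)\ \le\ v_M .
$$
\end{proposition}
\begin{proof}
By Theorem~\ref{th:ind} the middle term is $\min_\delta\max_{\pi\in\Pp}r_\delta(\pi)$, which is at most $v_M$. For the other inequality, give the tokens the words $z^\Delta$, draw them with replacement, and continue each drawn word with fair coin tosses. By Lemma~\ref{l:words}(i) the resulting dendrogram has a distribution in $\Q_\pi$. This distribution is within $N^2/M$ of $Q_\Delta$.
\end{proof}

\subsection{Dependent samples}
In \cite{Ryabko:clust} the samples may be dependent, provided that they are jointly stationary ergodic. The dendrogram is still sufficient in this case, but now the adversary may choose any dendrogram that contains the target. The result is the same whether or not joint ergodicity is required, since the instances used for the lower bound have this property.

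\begin{theorem}[dependent samples]\label{th:dep}
For every algorithm $F$ there is a rule $\delta$ such that, for all $\pi$ and all losses,
$$
R^{\rm dep}_{F^\delta}(\pi)\ \le\ \max_{D:\,\pi\in D}L(\pi,\delta(D))\ \le\ R^{\rm dep}_F(\pi).
$$
The first inequality holds for every rule.
\end{theorem}
\begin{proof}
The first inequality follows from Lemma~\ref{l:alg}. For the second, define $K_\pi$ using all instances with target $\pi$. Construct $\bar\phi$ as in Steps 1 and 2 above, with coupled sources and $H=N-1$; Ramsey's theorem is not needed. Put $\delta(D):=\bar\phi(z^D)$.

Let $\pi\in D$. By (D3) we can write $z^D_i=s_{\pi(i)}w_i$, where $s_1,\dots,s_k$ are distinct words of length $k-1$. Let $\chi(v):=\sum_{i\le N}v(i)w_i$, with addition modulo 2, and let $\zeta_b(v):=s_b\chi(v)$. Since $V_i=v+e_i$, we have
$$
\zeta_{\pi(i)}(V_i)=s_{\pi(i)}\big(w_i+\chi(v)\big).
$$
These words are obtained from the words $z^D_i$ by adding the same word to each. This does not change the positions of first differences, so $\bar\phi$ takes the value $\delta(D)$ on them. By (\ref{eq:mix}), $\delta(D)\in K^\epsilon_\pi$. A limit point of these rules as $\epsilon\to0$ satisfies $\delta(D)\in K_\pi$ whenever $\pi\in D$.
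\end{proof}

\subsection{Almost sure guarantees}
The risks above correspond to weak consistency. The counterpart of strong consistency is
$$
R^{\rm as}_F(\pi):=\sup_P\ \E\limsup_{n\to\infty}L(\pi,F_n),
$$
where $P$ ranges over independent instances with target $\pi$. For a zero--one loss, the expectation is the probability of making infinitely many errors.

It now matters how the answers for different dendrograms are coupled. Let $g$ be a random map from dendrograms to $Y$, drawn once, independently of everything else. Put
$$
r^{\rm as}_g(\pi):=\max_c\ \E\max_{D\text{ begins with }c}L(\pi,g(D)),
$$
where $c$ runs over the initial segments $(D_1,\dots,D_k)$ with $D_k=\pi$.

\begin{theorem}[almost sure risk]\label{th:as}
For every algorithm $F$ there is a random map $g$ such that $r^{\rm as}_g(\pi)\le R^{\rm as}_F(\pi)$ for all $\pi$ and all losses. Conversely, for every random map $g$ and every instance with target $\pi$, independent or not,
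$$
\E\limsup_{n\to\infty}L(\pi,g(\hat D^n))\le r^{\rm as}_g(\pi).
$$
\end{theorem}
\begin{proof}
By Lemma~\ref{l:alg}, the initial segment of $\hat D^n$ stabilizes on some $c$ that ends in $\pi$ and is independent of $g$. This gives the second statement.

For the first, use independent sources. For $f\in O_k$, let $\Lambda(f)$ be the random set of answers that the sequence $F_n[f\circ\pi]$ takes infinitely often. For every loss,
\begin{equation}\label{eq:lam}
\E\max_{y\in\Lambda(f)}L(\pi,y)\le R^{\rm as}_F(\pi).
\end{equation}
The sigma-algebra of the sources and the seed is countably generated. Hence the random subsets of $Y$ form a separable metric space under the distance $P(\Lambda\ne\Lambda')$. Choose a countable dense subset $\mathcal A_\pi$ of $\{\Lambda(f):f\in O_k\}$, and fix $\epsilon>0$. The sets
$$
\{f\in\C^k: P(F_n[f\circ\pi]\notin\Lambda)\le\epsilon\text{ for all }n\ge m\},\qquad\Lambda\in\mathcal A_\pi,\ m\in\N,
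$$
are closed by (\ref{eq:lip}). They cover $O_k$, since $P(F_n[f\circ\pi]\notin\Lambda(f))\to0$. Apply Lemma~\ref{l:tree} with $H=N-1$, fix a common $n$, and choose $f_z\in U_z$ for the leaves. Define
$$
g(D):=F_n[f_{z^D_1},\dots,f_{z^D_N}].
$$
This is a random map, determined by the sources and the seed.

Let $c$ be an initial segment ending in $\pi$. By (D3), the prefixes $s_1,\dots,s_k$ of length $k-1$ of the words $z^D_i$ are the same for all $D$ that begin with $c$. Let $\Lambda_c\in\mathcal A_\pi$ be the random set that corresponds to the product $U_{s_1}\times\dots\times U_{s_k}$. For such a $D$, let $\psi_b$ pick a uniformly random $i$ in block $b$ and return $f_{z^D_i}$. Applying Lemma~\ref{l:switch} with $E=\{y\notin\Lambda_c\}$ and summing over $y$, we get
$$
P\big(F_n[\psi_{\pi(1)}(V_1),\dots,\psi_{\pi(N)}(V_N)]\notin\Lambda_c\big)\le\epsilon.
$$
With probability at least $N^{-N}$, independently of the sources and the seed, each $V_i$ picks the index $i$ itself. Therefore $P(g(D)\notin\Lambda_c)\le N^N\epsilon$. A union bound over $D$, together with (\ref{eq:lam}), gives
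$$
r^{\rm as}_g(\pi)\le R^{\rm as}_F(\pi)+C_N\,\epsilon\max|L|,
$$
where $C_N$ depends only on $N$. There are finitely many maps from dendrograms to $Y$, and $r^{\rm as}_g$ is continuous in the distribution of $g$. It remains to take a limit point of this distribution as $\epsilon\to0$.
\end{proof}

\subsection{Unknown number of clusters}
We now apply the theorems to the case of unknown $k$, starting with no prior knowledge at all.

\begin{proposition}[guessing $k$ is optimal]
For every algorithm $F$ there is a distribution $p$ on $Y$ such that, for every $k$ and every loss $L(k,y)$ that depends on the target only through its number of blocks,
$$
\sum_yp(y)L(k,y)\le\max_{\pi\text{ with $k$ blocks}}R_F(\pi).
$$
The largest asymptotic probability of finding $k$ that can be guaranteed for independent samples is $1/N$. The same is true for finding the target clustering.
\end{proposition}
\begin{proof}
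Let $\sigma$ be a uniformly random permutation of $[N]$, and let $D^\sigma$ be the dendrogram that splits off the singletons $\sigma(1),\sigma(2),\dots$ in this order. Given $\sigma(1),\dots,\sigma(k-1)$, the partition $\pi=D^\sigma_k$ is determined. The conditional distribution of $D^\sigma$ is in $\Q_\pi$. Indeed, for every $M$ it equals $Q_\Delta$, where $\Delta$ first splits off the urns of the $k-1$ singletons in the given order, and then splits off the tokens of the remaining urn one by one.

Take $\delta$ from Theorem~\ref{th:ind} and put $p:=\E\,\delta(D^\sigma)$. The inequality follows. Some value of $k$ has probability at most $1/N$ under $p$. On the other hand, guessing $k$ uniformly and answering $\hat D^n_k$ finds the target with probability tending to $1/N$.
\end{proof}

Suppose now that the target is known to lie in a family $\Pp$, and that it must be found exactly: the loss is 1 for a wrong partition and 0 for the right one. Let $e(\Pp):=\min_F\max_{\pi\in\Pp}R_F(\pi)$, and define $e^{\rm dep}(\Pp)$ and $e^{\rm as}(\Pp)$ analogously. The {\em height} of $\Pp$ is the largest size of a subfamily that is totally ordered by refinement.

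\begin{proposition}[prior knowledge]\label{p:height}
If $\Pp$ has height $m$, then $e^{\rm dep}(\Pp)=e^{\rm as}(\Pp)=1-1/m$. Moreover, $e(\Pp)=0$ if and only if $m=1$.
\end{proposition}
\begin{proof}
Some dendrogram $D$ contains $m$ members of $\Pp$. One of them is the answer for $D$ with probability at most $1/m$, so the lower bounds follow from Theorems~\ref{th:dep} and~\ref{th:as}.

For the upper bounds, let the rank of $\pi\in\Pp$ be the size of the longest chain in $\Pp$ whose finest member is $\pi$. A dendrogram contains at most one member of each rank. Draw a rank uniformly from $[m]$, once, and answer with the member of this rank in $\hat D^n$ if there is one. By Lemma~\ref{l:alg}, with probability at least $1/m$ this answer is eventually right.

Finally, if $m>1$, then (\ref{eq:supp}) shows that no rule has $r_\delta(\pi)=0$ at two different members $\pi$ of $D$.
\end{proof}

For independent samples the error can be far below $1-1/m$. We give two examples. In both we use the rule that answers with the {\em finest} member of $\Pp$ in the dendrogram. Lemma~\ref{l:words}(ii) applies to $\hat D^n$, because, given the thresholds, the words in Algorithm~\ref{alg} are independent, non-atomic, and identically distributed within each cluster. We also need the inequality
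\begin{equation}\label{eq:csw}
1-p^{2r}-q^{2r}\ge(4^r-2)(pq)^r,\qquad q=1-p,
\end{equation}
from \cite[Lemma 4]{CSW}. It follows by expanding $(p+q)^{2r}$ and applying the inequality of arithmetic and geometric means to symmetric terms.

\begin{proposition}[clusters of equal size]
Let $\Pp$ consist of the partitions whose blocks all have the same size, at least 2. Then $e(\Pp)\le C/\sqrt N$ for an absolute constant $C$. For even $N\ge4$,
$$
e(\Pp)\ge\frac{\beta}{1+\beta},\qquad\text{where }\ \beta=\binom N{N/2}\Big/(2^N-2),
$$
and this lower bound is of order $N^{-1/2}$. For $N=4$ we have $e(\Pp)=3/10$.
\end{proposition}
\begin{proof}
Let $m\ge2$ divide $s$. We first bound the probability that a $p$-split of $s$ elements has parts whose sizes are divisible by $m$. Let $b(i)$ be the binomial probabilities with parameters $s,p$, and let $t_0:=\lfloor\sqrt{m/2}\rfloor$. For $i\ge m$ and $1\le t\le t_0$,
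$$
\frac{i!^2}{(i-t)!\,(i+t)!}=\prod_{u=1}^t\Big(1-\frac{2u-1}{i+u}\Big)\ge1-\frac{t^2}m\ge\frac12 .
$$
So for $m\le i\le s-m$ we have $b(i-t)b(i+t)\ge b(i)^2/4$, whence $b(i-t)+b(i+t)\ge b(i)$. Sum this over $t$ and over the multiples $i$ of $m$ in that range. Only non-multiples of $m$ occur on the left, each at most twice. The probability in question is therefore at most $2/(2+t_0)\le\min(2/3,\,3/\sqrt m)$.

Suppose that $\pi\in\hat D^n$ and the answer is wrong. Then $\hat D^n_j\in\Pp$ for some $j\ge2k$. Each of the $j-k\ge j/2$ steps between $\pi$ and $\hat D^n_j$ creates parts whose sizes are divisible by $m=N/j$. By Lemma~\ref{l:words}(ii), the total probability of this is at most
$$
\sum_{j\ge2}3\sqrt{j/N}\,(2/3)^{j/2-1}=C/\sqrt N.
$$

For the lower bound, consider the dendrogram of $N$ independent words of fair coin tosses. Its distribution is in $\Q_{\{[N]\}}$, and its first step produces two halves with probability $\beta$. Given the first branching point and the symbols that follow it, its distribution is in $\Q_{D_2}$ by Lemma~\ref{l:words}(i). A rule whose risks on $\Pp$ are at most $e$ thus answers with two halves with probability at least $\beta(1-e)$. Hence $e\ge\beta(1-e)$.

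For $N=4$ we have $\beta=3/7$, and the lower bound is $3/10$. By (\ref{eq:csw}), a $p$-split of four elements is even with probability at most $3/7$. So the bound is attained by answering $D_2$ with probability $7/10$ when it consists of two pairs, and answering $D_1$ in all other cases.
\end{proof}

In the second example there are $J$ objects, and each is recorded $r\ge2$ times, so that $N=Jr$. The family $\Pp_{J,r}$ consists of all partitions that keep the recordings of each object together. Its height is $J$, so for dependent samples the minimax error is $1-1/J$. For independent samples there is a bound that does not depend on $J$.

\begin{proposition}[repeated recordings]
Let $\kappa:=2/(4^r-2)$. Then $e(\Pp_{J,r})\le\kappa$ for every $J$, and $e(\Pp_{J,r})\to\kappa$ as $J\to\infty$.
\end{proposition}
\begin{proof}
If $\pi\in\hat D^n$ and the answer is wrong, then step $k$ keeps every object intact. By Lemma~\ref{l:words}(ii), it is enough to show that a $p$-split of the recordings of $j\ge2$ objects does so with probability at most $\kappa$.

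Put $s:=p^r+q^r$. Before conditioning, let $A$ be the probability that the labels are constant on each object but are not all equal, and let $A'=1-s^j$ be the probability that they are not constant on some object. Place the objects on a cycle. On the first event, some object labelled 1 is followed by one labelled 0, so $A\le j(pq)^rs^{j-2}$. By convexity of $x\mapsto x^{j/2}$, we have $A'\ge(j/2)s^{j-2}(1-s^2)$. By (\ref{eq:csw}), $1-s^2\ge(4^r-4)(pq)^r$. Hence $A/A'\le2/(4^r-4)$, that is, $A/(A+A')\le\kappa$.

For the lower bound, group the objects into $m=\lfloor J/2\rfloor$ pairs, and toss a fair coin for each recording. The word of a recording in pair $u$ has three parts. The first is a prefix of fixed length that identifies the pair. The second has $m$ symbols, all zero except the $u$th, which is the coin. The third consists of further fair coin tosses. A leftover object gets its own prefix and $m$ zeros, and is a separate block in all the partitions below.

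Call a pair {\em neutral} if its $2r$ coins agree, {\em good} if they are constant on each object but differ between the two, and {\em bad} otherwise. A pair that is not neutral is good with probability $\kappa$. Let $X$ be the number of good pairs not preceded by a bad one, and let $p_j:=P(X\ge j)$. Then $p_j\to\kappa^j$ as $J\to\infty$.

On the event $X\ge j$, let $\pi_j$ be the partition into pairs in which the first $j$ good pairs are divided into their two objects. Given the coins of the pairs up to the $j$th good one, the distribution of the dendrogram is in $\Q_{\pi_j}$, by Lemma~\ref{l:words}(i). So the answer $y$ of a rule with risks at most $e$ satisfies $P(X\ge j,\ y=\pi_j)\ge(1-e)p_j$. The answer equals at most one $\pi_j$, and $1/p_j$ increases with $j$. Dividing by $p_j$ and summing over $j=0,\dots,t$, where $t\le m$, we obtain
$$
(t+1)(1-e)\le\E\frac1{p_{\min(X,t)}}=1+\sum_{j<t}\Big(1-\frac{p_{j+1}}{p_j}\Big).
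$$
By Theorem~\ref{th:ind}, $\liminf_Je(\Pp_{J,r})\ge\kappa t/(t+1)$ for every $t$.
\end{proof}

\section{Conclusion}
We have shown that, under stationarity and ergodicity alone, everything that can be guaranteed asymptotically about the clustering of a fixed number of samples can be guaranteed using one random dendrogram. The achievable risks are described exactly for independent samples, for dependent samples, and in the almost sure sense. A method that chooses the number of clusters from the sizes of distances can improve on these guarantees only under further assumptions on the processes.

The results concern the worst case and the limit of long samples. They do not compare speeds of convergence on well-behaved processes, where other statistics may well be preferable. The linear programs that give nearly optimal rules grow quickly with $N$, and it would be useful to know for which losses a simple rule is optimal. Finally, our use of Ramsey's theorem requires $N$ to be fixed before the sample length is chosen. Whether the dendrogram remains sufficient when the number of samples grows together with their length is an open question.

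\end{document}
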